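# Local minima of random merit functions are PLS-hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that randomizing a smooth concave merit function does not make its local minimization over a polytope tractable, unless every problem in PLS can be solved in expected polynomial time. From any instance of a PLS problem, we construct a random polytope without looking at the objective function. Fix any separable objective whose components, on $[1/4,3/4]$, obey given polynomial bounds on slope, curvature, and strong concavity. With probability exponentially close to one, every local minimum of that objective over the polytope reveals a solution of the instance. The result covers the random merit functions of Pivot, Cut, and Dive, as well as concave quadratic programs in which every linear cost coefficient is randomly perturbed. The constraints are not perturbed, and the result concerns local minimization rather than integer feasibility.

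**Keywords** Integer programming · Concave minimization · Local search · Smoothed analysis

This paper concerns the search for a local minimum of

$$\min\ f(\mathbf{x})=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t. }\mathbf{x}\in P, \tag{1}$$

where each $f_i$ is concave and $P\subseteq[0,1]^n$ is a polytope given by rational linear constraints. The problem arises when one rounds a solution of the linear programming (LP) relaxation of a 0-1 program by descending on a "merit function" that measures fractionality.

Eckstein and Nediak (2007) base their Pivot, Cut, and Dive heuristic on this idea. Its first layer takes simplex pivots or Frank-Wolfe steps until it reaches an integer point or a stationary vertex. Probing, cutting, and diving begin only at such a vertex. Fourteen of the sixteen runs in their experiments use randomly drawn merit functions. One might hope that this randomness removes the fragile instances on which local search is slow, so that some implementation of the first layer is efficient on every polytope.

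Smoothed analysis, introduced by Spielman and Teng (2004), lends support to this hope. Many local search problems are complete for the class PLS of Johnson et al. (1988), yet become much easier once their objective coefficients are perturbed. For local max-cut, Etscheid and Röglin (2017) prove a quasi-polynomial smoothed bound on all graphs, and Angel et al. (2017) a polynomial bound on complete graphs. Giannakopoulos et al. (2022) obtain polynomial bounds for a range of other PLS-hard problems. Roughgarden (2019) raises the possibility that all natural local search problems behave in this way. Michel and Scott (2024) construct superpolynomially long smoothed runs of the 3-flip method, but their bound concerns particular runs and does not exclude other algorithms.

For quadratic programs, the hardness results known to us are worst-case results. Ahmadi and Zhang (2022) show that finding a local minimizer over a polytope is NP-hard, and Fearnley et al. (2024) show that finding a KKT point is CLS-complete. In both cases the reduction chooses the objective precisely. Hardness that survives perturbation is known for two-player Nash equilibria; see Chen et al. (2009) and Boodaghians et al. (2020). There it rests on the hardness of approximate solutions. That route is closed for (1), because approximately stationary vertices are easy to find; see Sect. 2.2.

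We show that (1) nevertheless remains PLS-hard under perturbation of the objective. Our randomized reduction needs only bounds on the slopes and curvatures of the $f_i$. It therefore applies to any distribution of objectives that respects those bounds and is independent of the polytope, whatever its correlations. We know of no earlier PLS-hardness result for local minimization that survives random perturbation of all linear costs.

The main difficulty is one of scale. PLS reductions store information in exponentially small features. A feature of diameter $h$ feels the curvature of $f$ to order $h^2$, but feels a change in the linear costs to order $h$, so noise overwhelms it. We store the information instead in the edge lengths of polygons with exponentially many sides. Whatever the linear cost, minimization selects a place on the polygon where the cost is almost balanced. Averaging over randomly shifted polygons cancels the remaining imbalance and leaves the effect of curvature.

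Several ingredients have precedents. Our compact description of the polygons uses the reflections of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), and is related to the sawtooth approximation of the parabola in Yarotsky (2017). We combine the polygons in a deformed product; see Amenta and Ziegler (1999). Simulating circuits by geometrically decreasing weights is standard; see Schäffer and Yannakakis (1991). Skopalik and Vöcking (2008) prove PLS-hardness with a relative tolerance for congestion games, and Boodaghians et al. (2020) suppress noise by averaging over copies.

Section 1 states and proves the main theorem. Section 2 draws the consequences for rounding and smoothed complexity, and describes the limits of the result.

## 1 Mathematical structure of the reduction

A vertex $\bar{\mathbf{x}}$ of $P$ is *stationary* if $\nabla f(\bar{\mathbf{x}})^\top(\mathbf{x}-\bar{\mathbf{x}})\ge0$ for all $\mathbf{x}\in P$. When $f$ is differentiable and strictly concave on $P$, every local minimum is a stationary vertex.

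Given an integer $B\ge1$, call a univariate function $\phi$ *$B$-regular* if it is differentiable on $[1/4,3/4]$, satisfies $|\phi'|\le B$ there, and

$$\frac{t'-t}{B}\le\phi'(t)-\phi'(t')\le B(t'-t)\qquad\text{for } \tfrac14\le t<t'\le\tfrac34 .$$

Call the function $f$ in (1) $B$-regular if all the $f_i$ are.

**Example 1.1** The merit functions tested by Eckstein and Nediak (2007) are sums $\psi(\mathbf{x})=\sum_i\phi_{\tilde x_i}(x_i)$, where $\tilde x_i\in(0,1)$ and

$$\phi_{\tilde x}(x)=1-\frac{(x-\tilde x)^2}{\tilde x^2}\quad(x\le\tilde x),\qquad \phi_{\tilde x}(x)=1-\frac{(x-\tilde x)^2}{(1-\tilde x)^2}\quad(x\ge\tilde x).$$

On $[1/4,3/4]$ we have $|\phi'_{\tilde x}|\le8$, and $2\le-\phi''_{\tilde x}\le32$ except possibly at $\tilde x$. Thus $\psi$ is 32-regular for every choice of the $\tilde x_i$. If we scale its components by factors in $[1/A,A]$ and add linear terms with coefficients in $[-A,A]$, for an integer $A\ge1$, the result is $32A$-regular.

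**Theorem 1.2** *Fix a problem in* PLS. *There is a randomized algorithm that takes an instance and integers $B,K\ge1$, runs in time polynomial in the instance size, $B$, and $K$, and outputs rational linear constraints defining a nonempty polytope $P\subseteq[1/4,3/4]^n$. The number $n$ does not depend on the random choices. For every fixed $B$-regular function $f$ of $n$ variables, the following holds with probability at least $1-2^{-K}$: from any stationary vertex of $f$ on $P$, one can compute a solution of the instance in polynomial time.*

It suffices to treat the PLS-complete problem ITER; see Morioka (2001) and Fearnley et al. (2022). We use it in the following form. Order $\{0,1\}^d$ lexicographically, with the first bit most significant. We are given a circuit $S:\{0,1\}^d\to\{0,1\}^d$, and call $\boldsymbol\xi$ *active* if $S(\boldsymbol\xi)>\boldsymbol\xi$. The string $\mathbf 0$ is active. The task is to find an active $\boldsymbol\xi$ for which $S(\boldsymbol\xi)$ is not active.

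Sections 1.1 and 1.2 convert ITER into a problem about a weighted sum of squares, in which each square tolerates an error relative to its own weight. Sections 1.3–1.5 extract these squares from the unknown function $f$.

### 1.1 A search problem that tolerates relative errors

Consider binary variables $\mathbf v$, called *switches*, and variables $\mathbf y$ with values in $[0,1]$, called *dials*. An *energy* is a multilinear polynomial presented as

$$H(\mathbf v,\mathbf y)=\sum_e\omega_e\,v_e\,g_e(\mathbf y). \tag{2}$$

Here $\omega_e>0$ is a rational weight, and $v_e$ is one of the switches or the constant 1. Up to sign, $g_e$ is a product of at most three literals $y_i$ or $1-y_i$ on distinct dials.

For a variable $z$ of either kind, let $\tau(z)$ be the total weight of the terms containing it. Call $(\mathbf v,\mathbf y)$ *$\varepsilon$-stable* if every variable satisfies

$$\frac{\partial H}{\partial z}>\varepsilon\tau(z)\ \Rightarrow\ z=0,\qquad \frac{\partial H}{\partial z}<-\varepsilon\tau(z)\ \Rightarrow\ z=1 .$$

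Information passes easily from heavily weighted variables to lightly weighted ones. We make $z$ *follow* a product $g$ of literals on other variables, with weight $\omega$, by adding the terms $\omega z-2\omega zg$. Suppose the other terms containing $z$ have total weight at most $\omega/4$, and $\varepsilon\le1/16$. Then $\partial H/\partial z$ is within $\omega/4$ of $\omega(1-2g)$, while $\varepsilon\tau(z)<\omega/4$. Hence, at an $\varepsilon$-stable point,

$$g<\tfrac14\ \Rightarrow\ z=0,\qquad g>\tfrac34\ \Rightarrow\ z=1. \tag{3}$$

To pass information in the opposite direction, we use chains of registers whose weights double at each step. A register exerts no force on the next one until it holds a valid certificate.

**Proposition 1.3** *From an* ITER *instance one can construct, in polynomial time, an energy $H$ and a polynomially bounded integer $1/\varepsilon$ such that a solution of the instance can be computed in polynomial time from the switches of any $\varepsilon$-stable point.*

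*Proof* Encoding the gates of a circuit by clauses gives a formula $\Gamma$ in $m\ge d$ variables, with at most three distinct variables per clause, and two properties. The first $d$ bits of any satisfying assignment form an active string. Also, a polynomial-size circuit extends each $\boldsymbol\xi$ to a string $\operatorname{cert}(\boldsymbol\xi)\in\{0,1\}^m$ that satisfies $\Gamma$ whenever $\boldsymbol\xi$ is active.

For $j=1,\dots,d$, form $\Gamma_j(\mathbf y,\mathbf b)$ by adding to $\Gamma(\mathbf y)$ the clause $y_j=1$ and, for each $i<j$, two clauses expressing $y_i=b_i$. Let $c$ bound the number of clauses in each $\Gamma_j$. Let $\Delta_j(\mathbf y,\mathbf b)$ be the sum, over these clauses, of the product of their negated literals. On binary arguments, $\Delta_j$ counts violated clauses.

Say that $\mathbf y'\in[0,1]^m$ *sharpens* $\mathbf y\in[0,1]^m$ if $y'_i=0$ whenever $y_i<1/4$, and $y'_i=1$ whenever $y_i>3/4$. A product of at most three literals that is below $1/64$ has a factor below $1/4$. For binary $\mathbf b$, it follows that

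$$\Delta_j(\mathbf y,\mathbf b)<\tfrac1{64}\ \text{ and }\ \mathbf y'\text{ sharpens }\mathbf y\quad\Rightarrow\quad\Delta_j(\mathbf y',\mathbf b)=0. \tag{4}$$

*The circuit.* Given $\mathbf b\in\{0,1\}^d$ and $\boldsymbol\rho^1,\dots,\boldsymbol\rho^d\in\{0,1\}^m$, let $\boldsymbol\xi$ consist of the first $d$ bits of $\boldsymbol\rho^j$, where $j$ is the largest index with $b_j=1$. If $\mathbf b=\mathbf 0$, let $\boldsymbol\xi=\mathbf 0$. Build a circuit that computes $\operatorname{cert}(S(\boldsymbol\xi))$ from these inputs. Each gate is to be a conjunction of at most two literals on distinct variables, and the output gates are to be distinct.

Represent the $b_j$ by dials. Represent each $\rho^j_i$ by a switch, together with a dial that will copy it and feed the circuit. Represent each gate by a dial, and write $\mathbf y^0$ for the output dials. Number the switches $\rho^j_i$, their copies, and the gates by $1,\dots,J$, so that each has a smaller number than those it reads.

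Let $\Lambda$ be the least power of two that is at least $5000m$, and define $R_j$ by

$$2^{R_j}=\Lambda^{J+2(d-j)+2}.$$

*The chains.* For $j=1,\dots,d$ and $\ell=1,\dots,R_j$, introduce a switch $t_{j\ell}$ and a register $\mathbf y^{j\ell}$ of $m$ dials. Set $t_{j0}=1$ and $\mathbf y^{j0}=\mathbf y^0$. Add to $H$ the terms

$$2^\ell t_{j\ell}\bigl(128\Delta_j(\mathbf y^{j\ell},\mathbf b)-1\bigr)+\frac{2^\ell t_{j,\ell-1}}{4m}\sum_{i=1}^m\Bigl(y^{j\ell}_i(1-y^{j,\ell-1}_i)+(1-y^{j\ell}_i)\,y^{j,\ell-1}_i\Bigr). \tag{5}$$

Make $b_j$ follow $t_{jR_j}$ with weight $2^{R_j}/\Lambda$. Make $\rho^j_i$ follow $y_i^{jR_j}$, each copy follow its switch, and each gate follow the product of its input literals. In these three cases, the variable numbered $i$ follows with weight $\Lambda^i$. This completes an energy of polynomial size. Set $1/\varepsilon=32m(128c+2)$, and consider an $\varepsilon$-stable point.

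*The followers.* The variable numbered $i$ occurs in other terms of total weight at most $4\Lambda^{i-1}+1\le\Lambda^i/4$. The dial $b_j$ occurs in other terms of total weight at most

$$4\Lambda^J+\sum_{j'>j}512\cdot2^{R_{j'}}\le1028\,\Lambda^{J+2(d-j)}\le\frac{2^{R_j}}{4\Lambda}.$$

Thus (3) applies to all followers. We conclude that $b_j=t_{jR_j}$, that $\boldsymbol\rho^j$ sharpens $\mathbf y^{jR_j}$, and that $\mathbf y^0=\operatorname{cert}(S(\boldsymbol\xi))$.

*The chain variables.* If $z$ is $t_{j\ell}$ or $y^{j\ell}_i$ with $\ell\ge1$, then $\tau(z)\le2^\ell(128c+2)$, so $\varepsilon\tau(z)\le2^\ell/(32m)$. The derivative with respect to $t_{j\ell}$ is within $2^\ell/2$ of $2^\ell(128\Delta_j(\mathbf y^{j\ell},\mathbf b)-1)$. Therefore

$$t_{j\ell}=1\ \Rightarrow\ \Delta_j(\mathbf y^{j\ell},\mathbf b)<\tfrac1{64},\qquad \Delta_j(\mathbf y^{j\ell},\mathbf b)=0\ \Rightarrow\ t_{j\ell}=1. \tag{6}$$

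Now suppose $t_{j,\ell-1}=1$ and $t_{j\ell}=0$. The derivative with respect to $y_i^{j\ell}$ is then $2^\ell(1-2y_i^{j,\ell-1})/(4m)$. When $\ell=R_j$ there is also a contribution from $\rho^j_i$, of magnitude at most $2\Lambda^J\le2^\ell/(16m)$. In either case, stability forces $\mathbf y^{j\ell}$ to sharpen $\mathbf y^{j,\ell-1}$.

If in addition $\Delta_j(\mathbf y^{j,\ell-1},\mathbf b)<1/64$, then (4) and (6) contradict $t_{j\ell}=0$. Induction on $\ell$, using the first part of (6), now gives

$$\Delta_j(\mathbf y^0,\mathbf b)=0\quad\Rightarrow\quad b_j=1. \tag{7}$$

*Decoding.* By (4) and (6), $\boldsymbol\rho^j$ satisfies $\Gamma_j(\cdot,\mathbf b)$ whenever $b_j=1$. Hence $\boldsymbol\xi$ is active and $\boldsymbol\xi\ge\mathbf b$, so $S(\boldsymbol\xi)>\mathbf b$. At the first position $j$ where these last two strings differ, $S(\boldsymbol\xi)_j=1$ and $b_j=0$. If $S(\boldsymbol\xi)$ were active, we would have $\Delta_j(\mathbf y^0,\mathbf b)=0$, contrary to (7). Thus $\boldsymbol\xi$ solves the instance, and it is determined by the switches $t_{jR_j}$ and $\rho_i^j$. □

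### 1.2 From products to squares

We next replace the energy by a sum of squares over a polytope. The switches must remain independent coordinates of that polytope, so that they are binary at every vertex. Let $V$ denote the set of switches.

**Proposition 1.4** *From an* ITER *instance one can construct, in polynomial time, a nonempty polytope $Q=[0,1]^V\times Q'$, affine functions $u_1,\dots,u_G:Q\to[-1,1]$, rationals $h_1,\dots,h_G\in(0,1/4]$ and $\eta_0>0$, and a polynomially bounded integer $1/\gamma$, with the following property. Suppose $\mathbf z\in Q$ has binary first component $\mathbf v$, and maximizes*

$$\sum_{k=1}^G h_k^2\,\bar u_k\,u_k(\cdot) \tag{8}$$

*over $Q$ to within $\eta_0$, for some numbers $\bar u_k$ with $|\bar u_k-u_k(\mathbf z)|\le\gamma$. Then a solution of the instance can be computed from $\mathbf v$ in polynomial time.*

*Proof* Take $H$ and $\varepsilon$ from Proposition 1.3. In this proof, $O(\cdot)$ hides only absolute constants. Let $\delta=\varepsilon/C_0$ for a sufficiently large absolute integer $C_0$, and let $\gamma=\delta^2$.

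*Construction.* For each term $e$ of (2), introduce a variable $\sigma_e\in[-2,2]$. Let $\mathbf y_e$ denote the at most three dials in $g_e$, and define

$$p_e(\sigma_e,\mathbf y_e)=\tfrac12\left(\sigma_e^2+(\sigma_e-g_e(\mathbf y))^2+9\|\mathbf y_e\|^2\right).$$

The second derivative of $p_e$ in a direction $(\alpha,\mathbf d)$ is

$$\alpha^2+(\alpha-\nabla g_e^\top\mathbf d)^2-(\sigma_e-g_e)\,\mathbf d^\top\nabla^2g_e\,\mathbf d+9\|\mathbf d\|^2 .$$

On the box where these variables range, $|\sigma_e-g_e|\le3$, $\|\nabla g_e\|^2\le3$, and $\|\nabla^2g_e\|\le2$. So the Hessian of $p_e$ has eigenvalues in $[1,21]$. Also $0\le p_e\le20$.

Let $\tilde p_e$ be the maximum of the tangent planes of $p_e$ at a grid of mesh $\gamma$ in this box. There are $O(\gamma^{-4})$ planes. Each point of the box is within distance $\gamma$ of a grid point, so $0\le p_e-\tilde p_e\le21\gamma^2/2$. By strong convexity, every plane active at a point is tangent within distance $5\gamma$ of that point. Thus every subgradient of $\tilde p_e$ on the box equals $\nabla p_e+O(\gamma)$.

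Let $Q'$ consist of the triples $(\boldsymbol\sigma,\mathbf y,\boldsymbol\pi)$ satisfying the box constraints and $\tilde p_e\le\pi_e\le20$. Put

$$\lambda=\sum_e\frac{\omega_e}{\delta}\pi_e,\qquad\bar\lambda=20\sum_e\frac{\omega_e}{\delta},$$

so that $|\lambda|\le\bar\lambda$. The functions $u_k$, with associated numbers $\kappa_k$, are as follows:

- For each term $e$, the function $(\sigma_e-\delta v_e)/3$ and each dial in $\mathbf y_e$, all with $\kappa_k=9\omega_e/\delta$.
- A last function $u_G=1/2-\gamma\lambda/\bar\lambda$, with $\kappa_G=2\bar\lambda/\gamma$.

Let $\bar\kappa=32\max_k\kappa_k$, and choose positive rationals $h_k$ with $|\bar\kappa h_k^2/\kappa_k-1|\le\gamma$. Finally, let $\eta_1=\gamma^2\min\{1,\min_e\omega_e\}^2$ and $\eta_0=\eta_1/(2\bar\kappa)$.

*Verification.* Let $\mathbf z=(\mathbf v,\boldsymbol\sigma,\mathbf y,\boldsymbol\pi)$ be as in the statement. After multiplying (8) by $-\bar\kappa$, its last term is a constant plus $(1+O(\gamma))\lambda$. Dividing by this coefficient of $\lambda$, we see that $\mathbf z$ minimizes

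$$\Phi=\lambda-\sum_{k<G}\kappa_k\hat u_ku_k$$

to within $\eta_1$, for some numbers $\hat u_k=u_k(\mathbf z)+O(\gamma)$.

Fix $\mathbf v$ and minimize over $\boldsymbol\pi$. This leaves a convex function $\Phi_1$ on a box, which $(\boldsymbol\sigma,\mathbf y)$ minimizes to within $\eta_1$. Let $(\boldsymbol\sigma',\mathbf y')$ minimize $\Phi_1+\|\cdot-(\boldsymbol\sigma,\mathbf y)\|^2$ over the box. It lies within $\sqrt{\eta_1}$ of $(\boldsymbol\sigma,\mathbf y)$. Hence $\hat u_k=u_k+O(\gamma)$ still holds at the new point for $k<G$, and the added square has gradient of norm at most $2\gamma\min_e\omega_e$.

Consider a subgradient that certifies optimality of $(\boldsymbol\sigma',\mathbf y')$. Its $\sigma_e$ component is

$$\frac{\omega_e}{\delta}\bigl(\sigma'_e-g_e(\mathbf y')+\delta v_e+O(\gamma)\bigr).$$

This would be positive at $\sigma_e'=2$ and negative at $\sigma_e'=-2$, so $\sigma'_e$ is interior and the component vanishes. Thus

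$$\sigma'_e-g_e(\mathbf y')=-\delta v_e+O(\gamma).$$

The contribution of term $e$ to the component for a dial $y_i$ in $\mathbf y_e$ is therefore

$$\frac{\omega_e}{\delta}\Bigl(-(\sigma_e'-g_e)\frac{\partial g_e}{\partial y_i}+O(\gamma)\Bigr)=\omega_e\Bigl(v_e\frac{\partial g_e}{\partial y_i}+O(\delta)\Bigr).$$

If $v_e$ is a switch, term $e$ contributes $\omega_e(\sigma'_e-\delta v_e+O(\gamma))=\omega_e(g_e(\mathbf y')+O(\delta))$ to its coefficient in $\Phi$.

For each dial or switch $z$, the corresponding component or coefficient thus equals $\partial H/\partial z+O(\delta)\tau(z)$, evaluated at $(\mathbf v,\mathbf y')$. A dial with a positive component is 0, and one with a negative component is 1. Because $Q$ is a product and $\mathbf v$ is binary, a switch with coefficient above $\eta_1$ is 0, and one with coefficient below $-\eta_1$ is 1. For large $C_0$, the point $(\mathbf v,\mathbf y')$ is therefore $\varepsilon$-stable, and Proposition 1.3 applies. □

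### 1.3 A polygon with exponentially many edges

Let $0<h\le1/4$ and $-3\le\theta\le-5/2$. Let $q$ be the least integer with $2^qh\ge6$, and set $s_i=\theta+ih$ for $i=0,\dots,2^q$. The interval $[s_0,s_{2^q}]$ contains $[-2,2]$ and lies in $[-3,10]$. For $X$ in this interval and $u\in[-1,1]$, define

$$C(X,u)=\max_i\left\{s_iX-\frac{s_i^2}{2}+(-1)^i\frac{h^2u}{8}\right\}.$$

This is a polygonal approximation to $X^2/2$, in which $u$ raises and lowers alternate edges. In particular,

$$\frac{X^2}{2}-\frac{h^2}{4}\le C(X,u)\le\frac{X^2}{2}+\frac{h^2}{8}. \tag{9}$$

Lines $i$ and $i+1$ meet at

$$X^{(i)}(u)=s_i+\frac h2+(-1)^i\frac{hu}{4}.$$

These points increase with $i$, so they are the breakpoints of $C(\cdot,u)$.

Let $W$ be the triangle wave that interpolates the values $W(s_i)=(-1)^i$ linearly. For $s\in[s_i,s_{i+1}]$, the function $C(X,u)-sX$ is minimized at $X^{(i)}(u)$. Taking the convex combination of lines $i$ and $i+1$ that has slope $s$, we obtain

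$$\min_X\{C(X,u)-sX\}=A(s)+\frac{h^2}{8}W(s)\,u, \tag{10}$$

where $A(s)$ does not depend on $u$. A linear cost of order one on $X$ thus produces a cost of order only $h^2$ on $u$.

To represent $C$ compactly, introduce variables $T,Z_0,\dots,Z_q$ with the constraints

$$\begin{gathered}
T\ge\frac u8,\qquad T\ge Z_0-\frac12-\frac u8,\qquad T\le1,\qquad Z_0\ge0,\\
Z_{i-1}\le Z_i\le2^i-Z_{i-1},\qquad i=1,\dots,q,
\end{gathered}\tag{11}$$

and define the affine functions

$$X=\theta+hZ_q,\qquad Y=\frac{\theta^2}{2}+\theta hZ_q+h^2\Bigl(T+\sum_{i=1}^q2^{i-1}(Z_i-Z_{i-1})\Bigr). \tag{12}$$

**Lemma 1.5** *Let $u\in[-1,1]$.*

(a) *On the solutions of* (11), *$X$ ranges over $[s_0,s_{2^q}]$ and $|Y|\le120$. The least value of $Y$ for a given $X$ is $C(X,u)$.*

(b) *Every solution of* (11) *extends to an affine function of the parameter that solves* (11) *for all parameter values sufficiently near $u$.*

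*Proof* (a) The constraints give $0\le Z_i\le2^i$. Every $Z_q\in[0,2^q]$ is attained by setting $Z_{i-1}=\min\{Z_i,2^i-Z_i\}$. Since $2^qh<12$, we have $|Y|\le9/2+36+1+72\le120$.

Let $D_i(Z)=\max\{kZ-k^2/2+(-1)^ku/8: k=0,\dots,2^i\}$. Then $C(\theta+hZ,u)=\theta^2/2+\theta hZ+h^2D_q(Z)$, and $D_0(Z_0)$ is the least feasible $T$.

For $i\ge1$, the function $E(Z)=D_{i-1}(Z)-2^{i-1}Z$ is nonincreasing. The reflection $k\mapsto2^i-k$ preserves parity, and substituting it gives

$$D_i(Z)=2^{i-1}Z+\max\{E(Z),E(2^i-Z)\}.$$

Hence $D_i(Z)$ is the minimum of $D_{i-1}(Z')+2^{i-1}(Z-Z')$ over $0\le Z'\le\min\{Z,2^i-Z\}$. Induction on $i$ proves the claim.

(b) It suffices to keep every tight constraint tight as $u$ varies. Both lower bounds on $T$ are below 1. If at most one is tight, we adjust $T$ alone, or nothing.

If both are tight, we maintain $T=u/8$ and $Z_0=1/2+u/4$. This $Z_0$ is not an integer. When $Z_{i-1}$ is not an integer, at most one of the two bounds on $Z_i$ is tight. If one is, then $Z_i$ is not an integer either, and we move it with that bound. If neither is, we leave $Z_i,\dots,Z_q$ fixed. □

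### 1.4 Averaging over random shifts

We now let a regular function supply the slope $s$ in (10). Because that function is curved, the slope responds slightly when $u$ moves a breakpoint. The next lemma isolates this response.

Fix a $B$-regular $\phi$, a number $\nu\ge B$, and $u\in[-1,1]$. Let $1/r\ge120$ be an integer. Draw $a$ uniformly from $[1/3,2/3]$, and independently draw $\theta$ uniformly from

$$\{-3+irh: i=0,\dots,2/r-1\}. \tag{13}$$

The function

$$F(X)=-\phi'(a+rX)/\nu$$

maps $[-3,10]$ into $[-1,1]$, is increasing, and has Lipschitz constant at most $r$. Let $s^*$ be its unique fixed point. Choose $i$ with $s_i\le s^*<s_{i+1}$, put $\mu=s_i+h/2$, and define

$$\widehat W=\frac{2(-1)^i}{h}\Bigl(\mu-F\bigl(X^{(i)}(u)\bigr)\Bigr).$$

Call the draw *exceptional* if $s^*$ is at distance less than $3rh$ from some grid point. Finally, let $\beta(\phi)=3(\phi'(1/3)-\phi'(2/3))$, which is at least $1/B$.

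**Lemma 1.6**

(a) *The draw is exceptional with probability at most $6r$. Moreover, $|\widehat W|\le2$ and*

$$\Bigl|\mathbb E\widehat W+\frac{r\beta(\phi)}{2\nu}\,u\Bigr|\le6r^2 .$$

(b) *Let $s,u'\in[-1,1]$ with $|u'-u|\le r$. Suppose $\bar X$ minimizes $C(X,u')-sX$ to within $r^2h^2$, and $|s-F(\bar X)|\le r^2h$. Then $|W(s)-\widehat W|\le6r$. If the draw is not exceptional, then $|W(s)-\widehat W|\le6r^2$.*

*Proof* (a) Given $a$, at most six of the $1/r$ residues of $\theta$ modulo $h$ are exceptional. On $[s_i,s_{i+1}]$ we have $W(s)=2(-1)^i(\mu-s)/h$. Since $F(s^*)=s^*$ and $|X^{(i)}(u)-s^*|\le h$, it follows that

$$|\widehat W-W(s^*)|\le2r. \tag{14}$$

In particular, $|\widehat W|\le2$.

Now condition on the residue of $\theta$ modulo $h$. The two remaining choices of $\theta$ give the same midpoint $\mu=\mu(a)$ and opposite parities of $i$. The average of $\widehat W$ over these two choices is

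$$-\frac{F(\mu+hu/4)-F(\mu-hu/4)}{h}=-\frac{r}{h\nu}\int_{-hu/4}^{hu/4}\bigl|\phi''(a+r\mu(a)+rt)\bigr|\,dt. \tag{15}$$

Here $\phi''$ exists almost everywhere because $\phi'$ is Lipschitz.

The contraction $F$ increases with $a$, so $s^*$ and $\mu(a)$ are nondecreasing in $a$. For fixed $t$, the map $a\mapsto a+r\mu(a)+rt$ is therefore an injective piecewise translation. It moves points by at most $2r$.

Its image and $[1/3,2/3]$ are each obtained from $[1/3-2r,\,2/3+2r]$ by deleting a set of measure $4r$. Since $|\phi''|\le B$, the mean over $a$ of the integrand in (15) is within $12Br$ of $\beta(\phi)$. Integrating over $t$ and using $\nu\ge B$ gives the stated bound.

(b) Comparing $\bar X$ with the point $X=s$ and using (9), we get $(\bar X-s)^2/2\le3h^2/8+r^2h^2$. Hence $|\bar X-s|\le h$, and

$$|s-s^*|\le r^2h+r|\bar X-s^*|\le r^2h+rh+r|s-s^*| .$$

Thus $|s-s^*|\le2rh$. As $W$ has Lipschitz constant $2/h$, the first bound follows from (14).

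If the draw is not exceptional, then $s$ lies in $[s_i+rh,\,s_{i+1}-rh]$. The function $C(X,u')-sX$ then grows at rate at least $rh$ on both sides of $X^{(i)}(u')$. Consequently $|\bar X-X^{(i)}(u')|\le rh$, and $|\bar X-X^{(i)}(u)|\le2rh$. This gives $|s-F(X^{(i)}(u))|\le3r^2h$, and multiplying by $2/h$ proves the second bound. □

A single polygon thus produces noise of order 1 and a signal of order $r$. The noise can be averaged away. The freedom to choose among several stationary vertices contributes only order $r^2$ on average, since it has size $O(r)$ with probability $O(r)$.

### 1.5 Combining the polygons

*Proof of Theorem 1.2* Take the data of Proposition 1.4. By adding functions $u_k\equiv0$, we may assume that $G$ is a power of two. Let $1/r$ be the least power of two that is at least $10^5GB^4/\gamma$, and set

$$h_{\min}=\min_kh_k,\qquad \eta=\min\{\eta_0,\ r^2h_{\min}^2\}.$$

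Let $\mathcal N$ be a grid in $[-1,1]\times[B,12B^3]$ that approximates the first coordinate to within $r$ and the second to within $r^2h_{\min}/2$. We can take $\ln|\mathcal N|$ polynomially bounded. Choose a polynomially bounded integer

$$N\ge8r^{-4}\bigl(K+\ln(4G|\mathcal N|)\bigr).$$

*The polytope.* Independently for $j=1,\dots,N$, draw:

- an index $k(j)$, uniform in $\{1,\dots,G\}$;
- a shift $\theta_j$, uniform in (13) with $h=h_{k(j)}$;
- an offset $a_j$, uniform in $[1/3,2/3]$;
- a uniform sign $\chi_j\in\{-1,1\}$.

The construction uses only a rational rounding $\tilde a_j\in[1/3,2/3]$ with $|\tilde a_j-a_j|\le r^2h_{\min}/2$. Polynomially many random bits therefore suffice.

Let $\widehat P$ be the polytope whose variables are $\mathbf z\in Q$ and $N$ copies of the variables in (11). Copy $j$ has $h=h_{k(j)}$, $\theta=\theta_j$, and $u=u_{k(j)}(\mathbf z)$. Write $X_j,Y_j,C_j,W_j$ for the corresponding functions, and $\bar Y=N^{-1}\sum_jY_j$.

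We define $P$ as an affine image of $\widehat P$. Its first $2N$ coordinates are

$$x_j=\tilde a_j+rX_j,\qquad x_{N+j}=\frac12-\frac{\chi_j}{6}+12B^2r\chi_j\bar Y,\qquad j=1,\dots,N. \tag{16}$$

Each variable $z$ of $\widehat P$ supplies one further coordinate $1/2+\zeta z$. We add coordinates fixed at $1/2$ to make their total number $n$ independent of the draws. Here $\zeta=r\eta/(2BnM)$, where $M\ge1$ is a number of polynomial bit length that bounds all variables of $\widehat P$ in absolute value for every draw.

The map is injective, and substitution gives an explicit linear description of $P$. By Lemma 1.5(a) and the choice of $r$, the polytope $P$ is nonempty and lies in $[1/4,3/4]^n$.

At every vertex of $P$, the switches are binary. Otherwise a fractional switch could be moved in both directions within $Q$, and Lemma 1.5(b) would extend this motion to a segment of $\widehat P$ through the point.

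*A likely event.* Fix a $B$-regular $f$. For each $k$ and each $(u,\nu)\in\mathcal N$, apply Sect. 1.4 with $\phi=f_j$ to every copy $j$ with $k(j)=k$. Let $U_j$ be the resulting $\widehat W$, and let $U_j=0$ when $k(j)\ne k$. Consider the conditions

$$\Bigl|\sum_j(U_j-\mathbb EU_j)\Bigr|\le r^2N,\qquad \#\{j:k(j)=k,\ \text{copy $j$ is exceptional}\}\le7rN. \tag{17}$$

The copies are independent. By Lemma 1.6(a) and the inequality of Hoeffding (1963), (17) fails with probability at most $3\exp(-Nr^4/8)$.

The independent variables $\chi_jf'_{N+j}(1/2-\chi_j/6)$ lie in $[-B,B]$ and have mean at least $1/(6B)$. The same inequality shows that

$$\frac1N\sum_j\chi_jf'_{N+j}\Bigl(\frac12-\frac{\chi_j}{6}\Bigr)\ge\frac1{8B} \tag{18}$$

fails with probability at most $\exp(-Nr^4/8)$. By the choice of $N$, condition (18) and all the conditions (17) hold together with probability at least $1-2^{-K}$. Assume that they do. The rest of the argument is deterministic.

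*The linearized objective.* Let $\bar{\mathbf x}$ be any stationary vertex. Write $\bar{\mathbf z}$ and $\bar X_j$ for the corresponding values of $\mathbf z$ and $X_j$. Define

$$\bar\nu=\frac{12B^2}{N}\sum_j\chi_jf'_{N+j}(\bar x_{N+j}),\qquad \bar s_j=-\frac{f_j'(\bar x_j)}{\bar\nu}.$$

Each derivative in $\bar\nu$ differs from its counterpart in (18) by at most $1440B^3r\le1/(24B)$. Thus $B\le\bar\nu\le12B^3$, and $|\bar s_j|\le1$.

By (16), the first $2N$ coordinates contribute a constant plus $r\bar\nu\sum_j(Y_j-\bar s_jX_j)$ to the linear function $\nabla f(\bar{\mathbf x})^\top\mathbf x$. The contribution of the remaining coordinates varies over $P$ by at most $2Bn\zeta M=r\eta$. So $\bar{\mathbf x}$ minimizes $\sum_j(Y_j-\bar s_jX_j)$ to within $\eta$.

For fixed $\mathbf z$, this minimization separates over the copies. Lemma 1.5(a) and (10) give two conclusions:

1. Each $\bar X_j$ minimizes $C_j(X,u_{k(j)}(\bar{\mathbf z}))-\bar s_jX$ to within $\eta$.
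2. The point $\bar{\mathbf z}$ minimizes $\sum_k h_k^2\,\Omega_k\,u_k(\cdot)/8$ over $Q$ to within $\eta$, where $\Omega_k=\sum_{j:k(j)=k}W_j(\bar s_j)$.

*Recovering the squares.* Let $\nu$ be a grid value nearest to $\bar\nu$, and put

$$\Theta=\frac{r}{2G\nu}\sum_{j=1}^N\beta(f_j)\ \ge\ \frac{Nr}{24GB^4}\ \ge\ 8.$$

Fix $k$, and let $u$ be a grid value nearest to $u_k(\bar{\mathbf z})$. For each copy assigned to $k$, regularity and $\nu,\bar\nu\ge B$ give

$$\Bigl|\bar s_j+\frac{f'_j(a_j+r\bar X_j)}{\nu}\Bigr|\le|\tilde a_j-a_j|+|\bar\nu-\nu|\le r^2h_k .$$

Together with conclusion 1, this verifies the hypotheses of Lemma 1.6(b). The second condition in (17) then yields

$$\Bigl|\Omega_k-\sum_jU_j\Bigr|\le6r^2N+6r\cdot7rN .$$

Lemma 1.6(a) and the first condition in (17) yield $|\sum_jU_j+\Theta u|\le7r^2N$. Therefore $\bar u_k=-\Omega_k/\Theta$ satisfies

$$|\bar u_k-u_k(\bar{\mathbf z})|\le r+\frac{55r^2N}{\Theta}\le r(1+1320GB^4)\le\gamma .$$

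The factor $\Theta$ is the same for every $k$. By conclusion 2, $\bar{\mathbf z}$ thus maximizes (8) to within $8\eta/\Theta\le\eta_0$. Its switches are binary and can be read from $\bar{\mathbf x}$, so Proposition 1.4 supplies a solution of the instance. □

## 2 Consequences for rounding

### 2.1 Random merit functions and smoothed complexity

Since the construction does not see $f$, we may draw $f$ afterward from a distribution of our choice.

**Corollary 2.1** *Let $\mathcal D_n$ be distributions on separable functions of $n$ variables that can be sampled in polynomial time, and whose samples are $O(\log n)$-regular with probability at least $3/4$. Suppose a randomized polynomial-time algorithm, for every nonempty rational polytope $P\subseteq[0,1]^n$, finds a stationary vertex of $f$ on $P$ with probability at least $1/2$ when $f$ is drawn from $\mathcal D_n$. Then every problem in* PLS *can be solved without error in expected polynomial time.*

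*Proof* Apply Theorem 1.2 with $K=3$. Since $n$ is polynomial in $B$ and the instance size, we can choose a polynomially bounded $B$ that exceeds the $O(\log n)$ bound. Draw $f$ independently of $P$, run the algorithm, and decode its output. This produces a solution with probability at least $1/2-1/4-1/8$. Solutions of PLS problems can be checked in polynomial time, so we repeat until one is found. □

By Markov's inequality, the corollary also applies to algorithms with polynomial expected running time. Two cases are of particular interest. In both, random numbers are rounded to polynomially many bits.

1. *Random merit functions.* Take $f=\psi$ as in Example 1.1, with the $\tilde x_i$ uniform on $(0,1)$. This is the random merit function of Eckstein and Nediak (2007). One may also add a bounded linear objective chosen independently of $P$, as in their "sum" method.
2. *Perturbed quadratic programs.* Take $f(\mathbf x)=\sum_i4x_i(1-x_i)+\mathbf c^\top\mathbf x$, with independent centered Gaussian or uniform $c_i$ of bounded variance. Under perturbation of the linear costs, local minimization of this one concave quadratic over polytopes has no smoothed polynomial-time algorithm, unless all of PLS has expected polynomial-time algorithms.

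The conclusion holds for every algorithm, so it covers all choices of pivot rule and starting point. It also covers polynomially many restarts with fresh merit functions from Example 1.1, since the error bound $2^{-K}$ can be summed over them.

### 2.2 Merit functions that depend on the polytope

In Theorem 1.2, the function is fixed before the polytope is drawn. This order matters. Let $\psi(\mathbf x)=\sum_i4x_i(1-x_i)$, start at any $\mathbf x^0\in P$, and let $\mathbf x^{t+1}$ be a vertex minimizing $\nabla\psi(\mathbf x^t)^\top\mathbf x$. The usual Frank-Wolfe estimate gives

$$\psi(\mathbf x^{t+1})\le\psi(\mathbf x^t)-4\|\mathbf x^{t+1}-\mathbf x^t\|^2 .$$

Since $0\le\psi\le n$, one of the first $L$ steps has squared length at most $n/(4L)$. For that step, set $\mathbf c=8(\mathbf x^{t+1}-\mathbf x^t)$. Then $\nabla\psi(\mathbf x^{t+1})+\mathbf c=\nabla\psi(\mathbf x^t)$, which establishes the following.

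**Proposition 2.2** *For any nonempty polytope $P\subseteq[0,1]^n$, solving $L+1$ linear programs yields a vector $\mathbf c$ with $\|\mathbf c\|\le4\sqrt{n/L}$ and a stationary vertex of $\psi(\mathbf x)+\mathbf c^\top\mathbf x$ on $P$.*

It is therefore easy to solve *some* slightly perturbed problem exactly, although it is PLS-hard to solve a *randomly* perturbed one. In particular, one cannot strengthen Theorem 1.2 to hold for all regular functions simultaneously, unless PLS has expected polynomial-time algorithms.

### 2.3 Limits of the result

The polytopes of Theorem 1.2 contain no 0-1 points. The theorem shows that the local minimization inside a rounding heuristic is hard. It makes no claim about the difficulty of detecting integer infeasibility by other means.

The hypotheses exclude the piecewise-linear merit function behind the feasibility pump of Fischetti et al. (2005). They also exclude the "shifted maximum" function of Eckstein and Nediak (2007), which depends on the polytope through its LP solution.

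Finally, the proof uses separability and exact constraint data of polynomial bit length. It does not apply when the constraints or the off-diagonal entries of the Hessian are perturbed.
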